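# Marginal Likelihoods of Latent Class Models and Polytrees with Superfluous States at Latent Roots

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The effective dimension of a Bayesian network with latent variables gives the asymptotic penalty in its log marginal likelihood, except at singular points. Model selection meets such points when a candidate has more latent states than the model that generated the data. We determine the penalty there for a wide range of models. The prior is Dirichlet, with parameter $\alpha\le1$ on the class probabilities and parameters at least 1 elsewhere; this includes the uniform prior. Suppose that $n$ observations come from a generic latent class model with $k$ classes and effective dimension $de(M_k)$, and that the candidate has $r>k$ classes. If the effective and standard dimensions of the candidate agree, the penalty is $\frac12[de(M_k)+\alpha(r-k)]\log n+O_p(1)$. Under the same condition, this holds for mixtures of arbitrary Bayesian networks. Under a local form of the condition, an additive formula holds for polytrees whose latent nodes are roots. For latent class models with arbitrary $r$, the coefficient of $\log n$ is $\frac12\min\{N-1,\ de(M_k)+\alpha(r-k)\}$, where $N$ is the number of observed configurations, provided that there are two observed variables or that the variables split into four groups with at least $k$ joint states each.

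**Keywords:** Marginal likelihood; Effective dimension; Learning coefficient; Latent class models; Polytree models

## 1. Introduction

Bayesian model selection ranks candidate networks by their marginal likelihoods. For a sample of size $n$, the log marginal likelihood is the maximized log-likelihood minus a penalty of order $\log n$. If every node is observed, the coefficient of $\log n$ is half the number of parameters, which gives the BIC score (Schwarz, 1978). For networks with latent nodes, Geiger *et al.* (1996) replaced the number of parameters by the *effective dimension*, which gives the BICe score. Zhang and Kočka (2004) and Chen *et al.* (2005) showed how to compute this dimension for trees and polytrees by reducing them to latent class (LC) models.

Chen *et al.* note that BICe approximates the marginal likelihood only away from singular points. These points cannot be ignored. Suppose that the data come from a model with $k$ classes and that a candidate has more classes and a larger effective dimension. Then the generating distribution lies in a lower-dimensional part of the candidate, where the parameterization degenerates. This is exactly the comparison that decides the number of classes.

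At such a point the leading term of the penalty is $\lambda\log n$, where $\lambda$ is the *learning coefficient* (Watanabe, 2009). Exact values have been found by analysing the singularities of particular models. Rusakov and Geiger (2005) treated LC models with two classes and binary variables, and asked for an extension to arbitrary LC models. Zwiernik (2011) treated binary latent trees. Lin (2017) treated two ternary variables with two classes.

For general numbers of classes there is an upper bound on $\lambda$, obtained by giving the superfluous classes weights near zero (Yamazaki and Watanabe, 2003). The singular BIC of Drton and Plummer (2017) needs the learning coefficient at a generic distribution of each submodel, and for LC analysis they use bounds in its place. Rousseau and Mengersen (2011) proved that the posterior empties superfluous mixture components when the Dirichlet parameter is small. They assume a second-order identifiability condition that LC models violate, because the distribution of a class is affine in each of its parameters.

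We prove three theorems, all for generic generating distributions and for the priors specified in Section 2.1. The first shows that the upper bound is exact for every LC model whose effective dimension equals its standard dimension, whatever the true number of classes. It applies equally to mixtures of Bayesian networks. The second treats LC models with arbitrarily many classes, under a restriction on the true number, and shows when the penalty stops growing. The third extends the first to polytrees whose latent nodes are roots, using the LC transformation of Chen *et al.*

The proof of the first theorem does not describe the parameters that represent the true distribution. That would require knowing all the ways to write a tensor of rank $k$ as a sum of $r$ tensors of rank one. Instead we bound the prior probability that the candidate comes close to the whole $k$-class model. A nonzero minor of the Jacobian matrix has low degree in each parameter, and this limits how much prior mass the parameterization can compress. The use of a Jacobian to control the integrability of a pushforward measure appears in Glazer *et al.* (2022). Our observation is that, for mixtures of Bayesian networks, counting degrees is sharp enough to give the exact coefficient.

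## 2. Background

All variables have finitely many states, and $|X|$ is the cardinality of $X$. We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that does not depend on the small quantity $\varepsilon$. We write $A\asymp B$ if also $B\lesssim A$.

### 2.1. Models and Priors

For a Bayesian network model $M$, let $\Theta$ be the closed polytope of its standard parameters. Let $N$ be the number of joint states of the observed nodes, and let $P_\theta\in\mathbb R^N$ be their distribution.

Fix a Bayesian network with $p$ standard parameters $a$, and let $x(a)$ be the distribution of its observed nodes. The polynomial map $x$ is *multi-affine*, that is, affine in each coordinate of $a$. Put $D=p+1$. The *mixture model* $M_r$ consists of the distributions

$$\sum_{j=1}^r w_j\,x(a_j),$$

where the weight vector $w$ is the distribution of a latent root with $r$ states.

An *LC model* is the case in which the fixed network consists of independent observed variables $X_1,\dots,X_\ell$. After an invertible linear change of coordinates we then have

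$$x(a)=(1,a^1)\otimes\cdots\otimes(1,a^\ell),\qquad a^i\in\mathbb R^{|X_i|-1}.\tag{1}$$

We always use these coordinates for LC models. The coordinates of $x(a)$ are then distinct monomials.

A *polytree* is a network whose underlying undirected graph has no cycle. We consider only polytrees in which every latent node is a root.

**ASSUMPTION 1.** *The rows of the conditional probability tables have independent Dirichlet priors. For the weights of a mixture, and for each latent root of a polytree, all Dirichlet parameters equal a number $\alpha\in(0,1]$. All other Dirichlet parameters are at least 1.*

This assumption is in force throughout. The uniform prior satisfies it with $\alpha=1$.

### 2.2. Effective Dimensions

The *standard dimension* $ds(M)$ is the dimension of $\Theta$. The *effective dimension* $de(M)$ is the largest rank of the Jacobian matrix of $\theta\mapsto P_\theta$. This rank is attained almost everywhere and equals the dimension of the image (Geiger *et al.*, 2001). We say that $M$ has *full dimension* if $de(M)=ds(M)$.

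For mixtures it is convenient to remove the normalization of the weights. Define

$$F_j(W,a)=\sum_{i=1}^j W_i\,x(a_i).$$

The generic rank of its Jacobian matrix is $d_j=de(M_j)+1$. Put $d_0=0$ and $D_j=d_j-d_{j-1}$.

Let $T_i$ be the span of $x(a_i)$ and its partial derivatives. At a generic point, $D_j$ is the dimension of $T_j$ modulo $T_1+\dots+T_{j-1}$. Omitting $T_1$ from this sum cannot decrease that dimension, so

$$D\ge D_1\ge D_2\ge\cdots.\tag{2}$$

Since $ds(M_r)=rD-1$, the model $M_r$ has full dimension exactly when $D_r=D$.

### 2.3. Learning Coefficients

Let $q$ be a strictly positive distribution in $M$. Let $V(q,\varepsilon)$ be the prior probability that $\|P_\theta-q\|\le\varepsilon$. By resolution of singularities, there are a number $\lambda$ and a positive integer $m$ such that

$$V(q,\varepsilon)\asymp\varepsilon^{2\lambda}\bigl(\log(1/\varepsilon)\bigr)^{m-1}\qquad(\varepsilon\to0).\tag{3}$$

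See Watanabe (2009) or Lin (2017). The usual statement has an analytic prior density, but the same proof covers Dirichlet densities. One resolves the product of $\|P_\theta-q\|^2$ and the linear forms that bound $\Theta$, so that each of them becomes a monomial times a unit. The numbers $\lambda$ and $m$ are the *learning coefficient* of $M$ at $q$ and its *multiplicity*.

The following standard fact explains their role.

**PROPOSITION 1.** *For $n$ independent observations from $q$, let $Z_n$ be the marginal likelihood of $M$ and $\hat L_n$ its maximized likelihood. Then*

$$\log Z_n=\log\hat L_n-\lambda\log n+(m-1)\log\log n+O_p(1).$$

**Proof:** Let $\hat q$ be the empirical distribution, so that $\|\hat q-q\|=O_p(n^{-1/2})$. The log-likelihood ratio of $P_\theta$ against $q$ is $n\,KL(\hat q\|q)-n\,KL(\hat q\|P_\theta)$. Its first term is $O_p(1)$. By Pinsker's inequality, the whole expression is at most $O_p(1)-cn\|P_\theta-q\|^2$ for some $c>0$. It is also $O_p(1)$ uniformly on the set $\|P_\theta-q\|\le n^{-1/2}$. Hence its maximum is $O_p(1)$, and integrating its exponential with the help of (3) gives the claim. Q.E.D.

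We say that a statement holds for *generic* $q$ in a model if it holds for $q=P_\theta$ for Lebesgue-almost every parameter $\theta$ of that model.

## 3. Penalties for Superfluous Latent States

This section states the three theorems. The running example is the LC model with five binary variables and the uniform prior. The proofs follow in Sections 4 to 6.

### 3.1. Mixtures of Bayesian Networks

**THEOREM 1.** *Let $M_r$ be a mixture model and let $1\le k<r$. Suppose that*

$$de(M_r)-de(M_{r-1})\ge\alpha D.\tag{4}$$

*Then, for generic $q$ in $M_k$, the learning coefficient of $M_r$ at $q$ satisfies*

$$2\lambda=de(M_k)+\alpha(r-k).$$

*The multiplicity is 1 if $M_r$ has full dimension or if (4) is strict.*

A model of full dimension satisfies (4) for every $\alpha\le1$. LC models are known to have full dimension in the following cases, among others:

- $r\le N/D-D$ (Blomenhofer and Casarotti, 2023);
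- three variables of equal cardinality, with $rD\le N$ (Lickteig, 1985);
- binary variables, with $rD\le N$, except for $\ell=4$ and $r=3$ (Catalisano *et al.*, 2011).

In the running example, let the data come from two classes and let the candidate have five. Then $de(M_2)=11$ and $de(M_5)=29$. BICe charges the candidate $14.5\log n$. By Theorem 1, the marginal likelihood charges it $7\log n+O_p(1)$.

### 3.2. LC Models without Full Dimension

The second theorem makes no assumption on the effective dimension of the candidate.

**THEOREM 2.** *Let $M_r$ be an LC model and let $1\le k<r$. For generic $q$ in $M_k$,*

$$2\lambda\le\min\{N-1,\ de(M_k)+\alpha(r-k)\}.\tag{5}$$

*Equality holds in each of the following cases.*

*(a) The observed variables can be split into two groups, each with at least $r$ joint states.*

*(b) They can be split into four groups, each with at least $k$ joint states.*

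*(c) There are exactly two observed variables.*

In cases (b) and (c), the number $r$ is arbitrary. In the running example with $k=2$, case (b) gives $2\lambda=\min\{31,\ r+9\}$. The effective dimension stops growing at six classes, but the learning coefficient continues to grow until there are 22.

For binary variables, Theorems 1 and 2 cover every LC model that has no more parameters than the saturated model.

**COROLLARY 1.** *Consider LC models with $\ell$ binary variables and the uniform prior. If $k<r$ and $r(\ell+1)\le2^\ell$, then $\lambda=(k\ell+r-1)/2$ for generic $q$ in $M_k$.*

**Proof:** By Catalisano *et al.* (2011), we have $de(M_k)=k(\ell+1)-1$, and Theorem 1 applies unless $\ell=4$ and $r=3$. In that case Theorem 2(a) applies. Q.E.D.

### 3.3. Polytrees

Let $M$ be a polytree whose latent nodes are roots, and let $r_H$ be the cardinality of the latent node $H$. Different latent nodes may share a child. Let $M'$ be the same polytree with latent cardinalities $k_H$, where $1\le k_H\le r_H$.

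Let $C_1,\dots,C_J$ be the children of $H$. Let $O_j$ be the set of *observed* parents of $C_j$, and let $|O_j|$ be its number of joint states, which is 1 if the set is empty. Following the LC transformation of Chen *et al.* (2005), let $L^H$ be the LC model with $r_H$ classes and $J$ observed variables of cardinalities

$$A_j=1+(|C_j|-1)\,|O_j|.$$

Unlike their transformation, this one ignores the other latent parents of $C_j$.

**THEOREM 3.** *Suppose that $L^H$ satisfies (4) for every $H$ with $k_H<r_H$. Then, for generic $q$ in $M'$, the learning coefficient of $M$ at $q$ satisfies*

$$2\lambda=de(M')+\alpha\sum_H(r_H-k_H).$$

*The multiplicity is 1 if each of these models $L^H$ has full dimension or satisfies (4) strictly.*

The term $de(M')$ is the quantity computed by the method of Chen *et al.*

To continue the example, take two latent roots with five binary children each, one child being shared. Let both roots have two states in $M'$, so that $de(M')=22$. Let them have five and four states in $M$, so that $ds(M)=63$. Theorem 3 gives $2\lambda=22+3+2=27$.

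## 4. Proof of Theorem 1

We prove Theorem 1 first. Theorem 3 comes next because it uses the same main lemma.

### 4.1. Two General Bounds

In this subsection, $M$ is a mixture or a polytree as above. The model $M'$, with parameter space $\Theta'$, is obtained from $M$ by deleting a total of $e$ states of the latent roots. For a mixture, $M=M_r$, $M'=M_k$ and $e=r-k$.

Call a closed ball $U$ in the interior of $\Theta'$ *regular* if the Jacobian matrix has rank $de(M')$ throughout $U$. For any nonzero polynomial on $\Theta'$, countably many regular balls on which it does not vanish cover almost all of $\Theta'$. It therefore suffices to argue on one such ball. Write $P_U=\{P_\theta:\theta\in U\}$.

The first bound is the known one (Yamazaki and Watanabe, 2003).

**LEMMA 1.** *For generic $q$ in $M'$, we have $2\lambda\le de(M')+\alpha e$.*

**Proof:** Let $q\in P_U$ with $U$ regular. The prior probability that all $e$ superfluous weights are at most $\varepsilon$ is $\asymp\varepsilon^{\alpha e}$. The remaining weights, renormalized, and the table rows that involve no superfluous state form a parameter $\theta'\in\Theta'$. It is independent of the superfluous weights and has a positive continuous density in the interior of $\Theta'$.

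By the constant rank theorem, $\|P_{\theta'}-q\|\le\varepsilon$ with probability $\gtrsim\varepsilon^{de(M')}$. When both events occur, the distribution given by $M$ is within $O(\varepsilon)$ of $q$. Now apply (3). Q.E.D.

For the reverse inequality we average over the true distribution. Put

$$A_U(\varepsilon)=\int_U V(P_\theta,\varepsilon)\,d\theta.$$

Let $S_U(\varepsilon)$ be the prior probability that the distribution given by $M$ is within $\varepsilon$ of $P_U$.

**LEMMA 2.** *Let $U$ be regular.*

*(i) $A_U(\varepsilon)\lesssim\varepsilon^{de(M')}S_U(\varepsilon)$.*

*(ii) If $A_U(\varepsilon)\lesssim\varepsilon^L$, then for almost every $\theta\in U$ the learning coefficient at $P_\theta$ satisfies $2\lambda\ge L$, and $m=1$ in case of equality.*

**Proof:** By the rank condition and compactness, the set $\{\theta\in U:\|P_\theta-y\|\le\varepsilon\}$ has volume $\lesssim\varepsilon^{de(M')}$, uniformly in $y$. It is empty unless $y$ is within $\varepsilon$ of $P_U$. Fubini's theorem gives (i).

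For (ii), Fatou's lemma along a sequence $\varepsilon\to0$ shows that $\liminf\varepsilon^{-L}V(P_\theta,\varepsilon)$ is finite for almost every $\theta$. Compare this with (3). Q.E.D.

### 4.2. Small Values of Polynomials

We need the following elementary estimate. Let $\|f\|$ be the largest absolute value of a coefficient of the polynomial $f$.

**LEMMA 3.** *Let $B$ be a bounded box, let $b\ge1$, and let $0<\gamma<1/b$. There is a constant $C$ such that every nonzero polynomial $f$ of degree at most $b$ in each variable satisfies*

$$\int_B|f|^{-\gamma}\le C\|f\|^{-\gamma}.$$

**Proof:** In one variable, write $f(t)=c\prod_i(t-z_i)$ with at most $b$ complex roots. Since $\gamma b<1$, the integral of $|t-z|^{-\gamma b}$ over a bounded interval is at most a constant times $\max(1,|z|)^{-\gamma b}$. By Hölder's inequality, $\int|f|^{-\gamma}$ is at most a constant times $\bigl(|c|\prod_i\max(1,|z_i|)\bigr)^{-\gamma}$. The expression in parentheses is at least $2^{-b}\|f\|$.

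In several variables, write $f=\sum_i f_i\,t^i$, where $t$ is the first variable. Choose $i$ with $\|f_i\|=\|f\|$. The integral over $t$ is at most a constant times $|f_i|^{-\gamma}$, and induction applies to $f_i$. Q.E.D.

### 4.3. Prior Mass near a Smaller Mixture

For a closed box $B\subset\mathbb R^p$, let $M_k(B)$ be the set of vectors $\sum_{j\le k}w_jx(a_j)$ in which $w$ is a probability vector and all $a_j\in B$. The box need not lie in the parameter polytope. This freedom, a form of the domain extension of Chen *et al.* (2005), is used in Section 5.

**LEMMA 4.** *Suppose that $k<r$ and that (4) holds. Fix a box $B$ and a number $c>0$. Draw $w$ from the symmetric Dirichlet distribution with parameter $\alpha$, and independently draw $a_1,\dots,a_r$ uniformly from $B$. Let $E_\varepsilon$ be the event that at least $k$ weights are at least $c$ and that $\sum_jw_jx(a_j)$ is within $\varepsilon$ of $M_k(B)$. Then*

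$$\Pr(E_\varepsilon)\lesssim\varepsilon^{\beta(r-k)}\qquad\text{for every }\beta<\alpha.$$

*If $M_r$ has full dimension or (4) is strict, one may take $\beta=\alpha$.*

**Proof:** By (2) and (4), we have $D_j\ge D_r\ge1$ for all $j\le r$. In particular $D\ge3$, since for $p\le1$ the map $x$ is affine and $D_2=0$. Put $b=D-2$ if $M_r$ has full dimension, and $b=D-1$ otherwise.

*Step 1: A minor of low degree.* Fix $s$ with $k\le s\le r$. The Jacobian columns of $F_s$ that belong to component $j$ are the weight column $x(a_j)$ and the $p$ columns $W_j\,\partial_ix(a_j)$.

At a generic point, $x(a_j)$ is not in $T_1+\dots+T_{j-1}$. Otherwise this space would contain $x(a)$ for all $a$, hence also all its derivatives, and $D_j$ would be zero. We can therefore select $D_j$ columns from component $j$, including its weight column, so that the $d_s$ selected columns are independent. Select $d_s$ rows on which their determinant is not identically zero. This determinant has the form

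$$f(a_1,\dots,a_s)\prod_{j\le s}W_j^{D_j-1},\tag{6}$$

where $f$ is a nonzero polynomial.

We claim that $f$ has degree at most $b$ in each variable. The coordinate $a_{j,i}$ occurs only in the columns of component $j$, and each of them is affine in it. So its degree is at most $D_j$. If $D_j<D$, this is at most $D-1$.

If $D_j=D$, both $x(a_j)$ and $\partial_ix(a_j)$ are columns of the determinant $f$. Subtract $a_{j,i}$ times the second from the first. Neither column now depends on $a_{j,i}$, so the degree is at most $D-2$. This proves the claim.

*Step 2: Cells.* Put $W=uw$, where $u$ is independent and uniform on $[1,2]$. The density of $W$ is at most a constant times $\prod_jW_j^{\alpha-1}$ on $[0,2]^r$. On $E_\varepsilon$, the vector $F_r(W,a)$ is within $2\varepsilon$ of

$$Y=\{uy:\ 1\le u\le2,\ y\in M_k(B)\}.$$

This is a bounded semialgebraic set of dimension $d_k$.

Assume that $\varepsilon<c$. Cover the range of each $W_j$ by $[0,\varepsilon)$ and the intervals $[t,2t)$ with $t=2^i\varepsilon\le2$, $i\ge0$. Consider one product of such intervals that meets the event. After relabelling the components, it has the following form:

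- $W_j\in[t_j,2t_j)$ for $j\le s$;
- $t_j\ge c/2$ for $j\le k$;
- $W_j<\varepsilon$ for $j>s$.

Its probability is $\lesssim\varepsilon^{\alpha(r-s)}\prod_{j=k+1}^st_j^\alpha$. Here and below, the constants do not depend on the cell.

The components after the $s$-th contribute $O(\varepsilon)$ to $F_r$. So on this cell, $E_\varepsilon$ implies the event $G$ that $F_s(W,a)$ is within $C\varepsilon$ of $Y$, for a suitable constant $C$. Each factor $W_j^{\alpha-1}$ with $j\le s$ varies by a factor of at most 2 on the cell. It therefore suffices to estimate $G$ under the uniform distribution on $\prod_{j\le s}[t_j,2t_j)\times B^s$. Denote this distribution by $\Pr_0$ and its expectation by $\mathbb E_0$.

*Step 3: Change of variables.* We use the following fact (Yomdin and Comte, 2004). The $\varepsilon$-neighbourhood of a bounded semialgebraic subset of $\mathbb R^h$ of dimension at most $d$ has volume $O(\varepsilon^{h-d})$. Hence the $C\varepsilon$-neighbourhood of the projection of $Y$ onto the selected rows has volume $\lesssim\varepsilon^{d_s-d_k}$.

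Fix the variables whose columns were not selected. The selected rows of $F_s$ then form a polynomial map from $\mathbb R^{d_s}$ to itself, with Jacobian determinant (6). By Bézout's theorem, the number of preimages of a point at which this determinant is nonzero is bounded in terms of $p$ and $r$ alone. Apply the area formula, and then integrate over the fixed variables. This gives

$$\int_G|f|\prod_{j\le s}W_j^{D_j-1}\,dW\,da\lesssim\varepsilon^{d_s-d_k}.$$

The volume of the cell is $\asymp\prod_{j\le s}t_j$. Also $d_s-d_k=\sum_{j=k+1}^sD_j$, and $t_j\ge c/2$ for $j\le k$. Therefore

$$\mathbb E_0\bigl[1_G|f|\bigr]\lesssim\prod_{j=k+1}^s(\varepsilon/t_j)^{D_j}\le\prod_{j=k+1}^s(\varepsilon/t_j)^{D_r}.$$

Take $0<\gamma<1/b$ and put $\kappa=\gamma/(1+\gamma)$. Hölder's inequality and Lemma 3 give

$$\Pr\nolimits_0(G)\le\bigl(\mathbb E_0[1_G|f|]\bigr)^{\kappa}\bigl(\mathbb E_0|f|^{-\gamma}\bigr)^{1-\kappa}\lesssim\prod_{j=k+1}^s(\varepsilon/t_j)^{\kappa D_r}.$$

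Here $\kappa$ can be any positive number less than $1/(b+1)$.

*Step 4: Summation.* Summing over the cells gives

$$\Pr(E_\varepsilon)\lesssim\Bigl(\varepsilon^\alpha+\sum_{t=2^i\varepsilon\le2}t^\alpha(\varepsilon/t)^{\kappa D_r}\Bigr)^{r-k}.$$

The expression in parentheses is $\lesssim\varepsilon^\alpha$ if $\kappa D_r>\alpha$, and $\lesssim\varepsilon^{\kappa D_r}$ if $\kappa D_r<\alpha$.

By (4), we have $D_r/(b+1)\ge\alpha$, so $\kappa D_r$ can be any positive number below $\alpha$. If (4) is strict, then $D_r/(b+1)>\alpha$. If $M_r$ has full dimension, then $D_r/(b+1)=D/(D-1)>\alpha$. In these two cases we can take $\kappa D_r>\alpha$. Q.E.D.

### 4.4. Proof of Theorem 1

Suppose first that $k\ge2$. Since $D_k\ge1$, we have $de(M_{k-1})<de(M_k)$. Hence some polynomial vanishes on $M_{k-1}$ but not identically on $M_k$. Choose a regular ball $U$ such that this polynomial has no zero on $P_U$. The compact sets $P_U$ and $M_{k-1}$ are then at a positive distance.

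If fewer than $k$ weights of a mixture are at least $c$, deleting the other components and renormalizing gives a point of $M_{k-1}$ at distance $O(c)$. So, for $c$ and $\varepsilon$ small enough, every mixture within $\varepsilon$ of $P_U$ has $k$ weights that are at least $c$. For $k=1$, this holds for any $U$ with $c=1/r$.

The prior density of the $a_j$ is bounded. Lemma 4 with $B=[0,1]^p$ therefore gives $S_U(\varepsilon)\lesssim\varepsilon^{\beta(r-k)}$. By Lemma 2,

$$2\lambda\ge de(M_k)+\beta(r-k)$$

almost everywhere on $U$. Let $\beta$ increase to $\alpha$ along a sequence and combine the result with Lemma 1. When $\beta=\alpha$ is allowed, Lemma 2 also gives $m=1$. Q.E.D.

## 5. Proof of Theorem 3

We extract one mixture from each latent root. We then show that the costs of these mixtures add, even when the roots share children.

### 5.1. The Mixture at a Latent Root

Fix a latent root $H$ with weights $w^H$ and children $C_1,\dots,C_J$. Consider $H$ together with the other parents of these children. Because the graph is a polytree, these nodes have pairwise disjoint ancestral sets, and none of those sets contains a $C_j$. The nodes are therefore mutually independent, and given their values the $C_j$ are independent.

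Let $a^j_h$ be the table $P(C_j\mid H=h,\ O_j)$, with the last state of $C_j$ omitted. It is obtained by averaging the table of $C_j$ over the other latent parents of $C_j$, and it has $A_j-1$ entries. Put $a^H_h=(a^1_h,\dots,a^J_h)$. For every set $S$ of children,

$$P(C_S=c_S\mid O_S=o_S)=\sum_hw^H_h\prod_{j\in S}a^j_h(c_j,o_j).$$

These probabilities are the coordinates of

$$Q^H=\sum_hw^H_h\,x^H(a^H_h),$$

where $x^H$ is the map (1) for the model $L^H$. Thus $Q^H$ is a Lipschitz function of the observed distribution in a neighbourhood of $P_U$, for every regular ball $U$ of $M'$.

Write $M^H_k(B)$ for the set $M_k(B)$ formed from $x^H$. Let $B_0$ and $B_1$ be the cubes with sides $[0,1]$ and $[-1,2]$, of the appropriate dimension. For distributions in $P_U$ we have $Q^H\in M^H_{k_H}(B_0)$.

Suppose that $2\le k_H<r_H$. By the hypothesis and (2), some polynomial vanishes on $M^H_{k_H-1}(B_0)$ but not on $M^H_{k_H}(B_0)$. Its composition with $Q^H$ is a nonzero polynomial on $\Theta'$. Indeed, tables that ignore the other latent parents already realize an open set of parameters $(w^H,a^H)$.

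Choose $U$ so that none of these polynomials vanishes on it. The argument of Section 4.4 then gives constants $c$ and $C$ with the following property. If $\varepsilon$ is small and the distribution given by $M$ is within $\varepsilon$ of $P_U$, then for every $H$ with $k_H<r_H$,

$$\text{at least }k_H\text{ weights of }H\text{ are at least }c,\qquad\operatorname{dist}\bigl(Q^H,M^H_{k_H}(B_0)\bigr)\le C\varepsilon.\tag{7}$$

### 5.2. Separating the Roots

If two roots share a child, their averaged tables have the same mean, so they do not have a joint density. We pass to the differences $b^H_h=a^H_h-a^H_1$.

**LEMMA 5.** *Given all the weights, the vectors $b^H_h$, for all $H$ and all $h\ge2$, have a joint prior density. It is bounded by a constant that does not depend on the weights.*

**Proof:** The tables of different nodes are independent, so consider one observed node. Regard its table as a vector-valued function $g$ of the states $(h_H)_H$ of its latent parents. Write

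$$g=\sum_Hg^H(h_H)+g',\qquad g^H(1)=0,$$

where $g'$ lies in a fixed complement of the space of such sums. This is a fixed linear change of coordinates. In the new coordinates the prior has bounded density and bounded support.

The part of $b^H_h$ that belongs to this node is $g^H(h)$ plus a linear function of $g'$ whose coefficients depend on the weights. The terms $g^{H'}$ with $H'\ne H$ cancel in the difference. For fixed $g'$ and fixed weights, the map from the $g^H$ to the $b^H$ is therefore a translation. Integrating over $g'$ gives the claim. Q.E.D.

**Proof of Theorem 3:** For each $H$, draw an independent vector $z^H$ uniformly from $B_0$, and put $\tilde a^H_h=b^H_h+z^H$. By Lemma 5, the joint law of all the pairs $(w^H,\tilde a^H)$ is at most a constant times a product law. Under this product law, each pair is distributed as in Lemma 4 with the box $B_1$.

By (1), we have $x^H(a+y)=\Lambda_y\,x^H(a)$, where

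$$\Lambda_y=\bigotimes_j\begin{pmatrix}1&0\\y^j&I\end{pmatrix}.$$

For $y=z^H-a^H_1$, the matrix $\Lambda_y$ has bounded norm. It maps $Q^H$ to $\sum_hw^H_hx^H(\tilde a^H_h)$, and it maps $M^H_{k_H}(B_0)$ into $M^H_{k_H}(B_1)$. Hence (7) implies that $(w^H,\tilde a^H)$ lies in the event of Lemma 4, with $\varepsilon$ replaced by a constant multiple of itself.

These events are independent under the product law. Therefore

$$S_U(\varepsilon)\lesssim\prod_H\varepsilon^{\beta(r_H-k_H)}$$

for every $\beta<\alpha$. Under the additional hypothesis of the theorem, the bound also holds for $\beta=\alpha$. Lemmas 1 and 2 finish the proof. Q.E.D.

## 6. Proof of Theorem 2

Throughout this section, $x$ is the map (1).

### 6.1. The Upper Bound

Put $c=N-d_k$. By Lemma 1, it remains to prove (5) when $\alpha(r-k)>c$. In that case $r-k\ge c+1$, so the following lemma applies.

**LEMMA 6.** *If $r-k\ge c+1$, then $2\lambda\le N-1$ for generic $q$ in $M_k$.*

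**Proof:** Write $q=F_k(u_0)$, where $u_0$ is an interior parameter at which the Jacobian matrix has an image $T$ of dimension $d_k$. Let $\pi$ be the projection onto $\mathbb R^N/T\cong\mathbb R^c$. We first find interior class parameters $a'_1,\dots,a'_{r-k}$ such that the vectors $\pi x(a'_j)$ span $\mathbb R^c$ and satisfy a linear relation with all coefficients positive. This is trivial if $c=0$, so let $c\ge1$.

For any nonzero linear functional $\xi$ that vanishes on $T$, the polynomial $\xi(x(a))$ is nonzero and multi-affine, hence harmonic. It vanishes at the parameter of a true class, which is an interior point. By the maximum principle, it takes both signs at interior points. So zero lies in the interior of the convex hull of the vectors $\pi x(a)$ with $a$ interior, and hence in the interior of the convex hull of finitely many of them.

The determinant of $c$ such vectors is a nonzero polynomial. We may therefore perturb the finitely many points so that any $c$ of the vectors are independent. By Carathéodory's theorem, zero is a convex combination of at most $c+1$ of them. Independence forces exactly $c+1$ positive coefficients. Repeating one of the points brings their number to $r-k$.

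Now consider the map

$$(u,\omega)\mapsto F_k(u)+\sum_j\omega_j\,x(a'_j).$$

It is a submersion at $(u_0,0)$, and the kernel of its derivative contains a vector whose $\omega$-coordinates are all positive. By the implicit function theorem, the fibre over $q$ contains nearby points at which all $\omega_j>0$ and the map is still a submersion. The weights at such a point sum to 1, because the first coordinate of $q$ is 1.

Thus $q$ has an interior preimage in the parameter space of $M_r$ with Jacobian rank $N-1$. Hence $V(q,\varepsilon)\gtrsim\varepsilon^{N-1}$. Q.E.D.

### 6.2. Selecting Classes by Determinants

Suppose that the variables are split into $g$ groups, where $g$ is 2 or 4, and that each group has at least $s$ joint states. Then $x(a)=v^1(a)\otimes\dots\otimes v^g(a)$, with one factor for each group. Select $s$ coordinates in each group, and define

$$\Phi_s(y)=\frac1{s!}\sum_{\sigma_1,\dots,\sigma_g}\ \prod_{i=1}^g\operatorname{sgn}(\sigma_i)\prod_{h=1}^sy_{\sigma_1(h),\dots,\sigma_g(h)},$$

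where the $\sigma_i$ range over the permutations of the selected coordinates. This is a determinant for $g=2$ and Cayley's first hyperdeterminant for $g=4$.

For a set $J$ of $s$ classes, let $V^i_J$ be the square matrix whose columns are the selected coordinates of $v^i(a_j)$, $j\in J$. Expanding the definition gives the Cauchy–Binet identity

$$\Phi_s(F_r(W,a))=\sum_{|J|=s}\ \prod_{j\in J}W_j\prod_{i=1}^g\det V^i_J=\sum_{|J|=s}\Phi_s(F_s(W_J,a_J)).\tag{8}$$

The order of the classes in $J$ does not matter, because $g$ is even. Each $\det V^i_J$ is a nonzero polynomial, because the coordinates of $v^i$ are distinct monomials.

**LEMMA 7.** *In case (b), take $g=4$. In case (c), take $g=2$ and suppose that $k\le\min(|X_1|,|X_2|)$. Then the Jacobian matrix of $F_k$ has rank $d_k$ wherever $\Phi_k\circ F_k\ne0$.*

**Proof:** At such a point the weights are nonzero, and the vectors $v^i(a_1),\dots,v^i(a_k)$ are independent for each $i$. The image of the Jacobian matrix is $T_1+\dots+T_k$.

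In case (b), extend the $k$ vectors of each group to a basis. The space $T_j$ has dimension $D$. It lies in the span of the basis tensors whose index differs from $(j,j,j,j)$ in at most one position. These index sets are disjoint for different $j$, so the rank is $kD$.

In case (c), the image is $\mathbb R^{|X_1|}\otimes E_2+E_1\otimes\mathbb R^{|X_2|}$, where $E_i$ is the span of the vectors $v^i(a_j)$. Its dimension is $k(|X_1|+|X_2|-k)$.

In both cases the rank is constant on a dense open set, so it is the generic rank $d_k$. Q.E.D.

### 6.3. The Remaining Classes

Let $\tau$ be the image of the measure $W^{\alpha-1}dW\,da$ on $[0,2]\times[0,1]^p$ under the map $(W,a)\mapsto Wx(a)$. Call a finite measure on $\mathbb R^N$ *$d$-dimensional* if every ball of radius $\rho$ has measure $O(\rho^d)$.

The next proof combines Esseen's Fourier bound for small balls with Plancherel's theorem.

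**LEMMA 8.** *Let $\nu$ and $\nu'$ be $d$-dimensional, let $e\ge1$ be an integer, and let $0<\beta<\alpha$. Then the convolution $\sigma=\nu*\nu'*\tau^{*e}$ satisfies*

$$\sigma\{y:\|y\|\le\varepsilon\}\lesssim\varepsilon^{\min(N,\ d+\beta e)}\log(1/\varepsilon).$$

**Proof:** For real $t$,

$$\Bigl|\int_0^2W^{\alpha-1}\exp(iWt)\,dW\Bigr|\lesssim\min(1,|t|^{-\alpha})\le|t|^{-\beta}.$$

For $|t|\ge1$, this follows by splitting the integral at $1/|t|$ and integrating the second part by parts. The polynomial $\xi\cdot x(a)$ is multi-affine, and its coefficient vector is $\xi$. Lemma 3 with $b=1$ therefore gives

$$|\hat\tau(\xi)|\lesssim(1+\|\xi\|)^{-\beta}.\tag{9}$$

Let $\psi$ be a bounded probability density of compact support with $|\hat\psi|\ge1/2$ on the unit ball. For $R\ge1$, put $\psi_R(y)=R^N\psi(Ry)$. The function $\nu*\psi_R$ has bounded integral, and its supremum is $\lesssim R^{N-d}$. By Plancherel's theorem,

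$$\int_{\|\xi\|\le R}|\hat\nu|^2\lesssim R^{N-d}.\tag{10}$$

The same holds for $\nu'$.

Finally, take a nonnegative Schwartz function that is at least 1 on the unit ball and whose Fourier transform is supported in the unit ball. Rescaling it and integrating against $\sigma$ gives

$$\sigma\{y:\|y\|\le\varepsilon\}\lesssim\varepsilon^N\int_{\|\xi\|\le1/\varepsilon}|\hat\nu|\,|\hat\nu'|\,|\hat\tau|^e.$$

By (9), (10) and the Cauchy–Schwarz inequality, the shell $R/2\le\|\xi\|\le R$ contributes $\lesssim R^{N-d-\beta e}$ to the integral. The unit ball contributes $O(1)$. Summing over dyadic $R$ up to $2/\varepsilon$ proves the lemma. Q.E.D.

### 6.4. Proof of Theorem 2

Lemmas 1 and 6 give (5). We prove the reverse inequality in each case.

*Case (a).* Take $g=2$ and $s=r$. Every point of $M_k$, viewed as a matrix indexed by the two groups, has rank at most $k$. Hence $|\Phi_r|\lesssim\varepsilon^{r-k}$ within distance $\varepsilon$ of $M_k$.

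By (8), $\Phi_r(P_\theta)$ is $\prod_jw_j$ times a nonzero multi-affine polynomial in $a$. By Lemma 3, $|\Phi_r(P_\theta)|^{-\beta}$ has finite prior expectation for $0<\beta<\alpha$. Markov's inequality gives $S_U(\varepsilon)\lesssim\varepsilon^{\beta(r-k)}$. Apply Lemma 2 and let $\beta$ increase to $\alpha$.

*Cases (b) and (c).* If there are two variables and $k>\min(|X_1|,|X_2|)$, then $de(M_k)=N-1$, and Lemma 2 with $S_U\le1$ suffices. Otherwise Lemma 7 applies. Choose a regular ball $U$ such that $\Phi_k$ has no zero on $P_U$.

Draw $\theta$ uniformly from $U$, draw $(w,a)$ from the prior of $M_r$, and draw $u$ and $u'$ uniformly from $[1,2]$, all independently. Put $W=uw$. The probability that $|u-u'|\le\varepsilon$ is $\asymp\varepsilon$. Hence, for a suitable constant $C$,

$$\varepsilon A_U(\varepsilon)\lesssim\Pr\bigl(\|F_r(W,a)-u'P_\theta\|\le C\varepsilon\bigr).\tag{11}$$

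For small $\varepsilon$, the quantity $|\Phi_k(F_r(W,a))|$ is bounded away from zero on the event in (11). By (8), there is then a set $J$ of $k$ classes such that $(W_J,a_J)$ lies in the compact set

$$K=\{(W,a)\in[0,2]^k\times[0,1]^{pk}:\ |\Phi_k(F_k(W,a))|\ge c_0\},$$

where $c_0>0$ is a constant.

On $K$ the weights are bounded away from zero, and by Lemma 7 the Jacobian rank is $d_k$. So the image $\nu'$ under $F_k$ of the measure $\prod_jW_j^{\alpha-1}dW\,da$ on $K$ is $d_k$-dimensional. The law $\nu$ of $-u'P_\theta$ is also $d_k$-dimensional, because $U$ is regular.

Bound the density of $(W,a)$ by a constant times $\prod_jW_j^{\alpha-1}$, and sum over $J$. The right side of (11) is then at most a constant times the mass that $\nu*\nu'*\tau^{*(r-k)}$ gives to the ball of radius $C\varepsilon$ about zero. Since $d_k=de(M_k)+1$, Lemma 8 yields

$$A_U(\varepsilon)\lesssim\varepsilon^{\min\{N-1,\ de(M_k)+\beta(r-k)\}}\log(1/\varepsilon)$$

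for every $\beta<\alpha$. Thus $A_U(\varepsilon)\lesssim\varepsilon^L$ for every $L$ smaller than the right side of (5). Lemma 2(ii), applied along a sequence of such $L$, completes the proof. Q.E.D.

## 7. Conclusion

We have determined the marginal likelihood penalty at the singular points that arise when a latent root has too many states. Under the conditions of Theorems 1 and 3, the coefficient of $\frac12\log n$ is the effective dimension of the *generating* model, plus $\alpha$ for each superfluous state. The effective dimension of the candidate enters only through the hypothesis. Under the conditions of Theorem 2, the same rule holds for LC models until the coefficient reaches that of the saturated model. In these cases the results supply the generic learning coefficients required by the singular BIC.

The theorems concern generic generating distributions, latent roots, and priors with $\alpha\le1$. They do not cover latent nodes with parents. We also leave open whether equality holds in (5) for every LC model. The remaining cases are those in which (4) fails and none of the three conditions of Theorem 2 holds.
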